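\documentclass[a4paper]{article}
\usepackage{a4wide,amsmath,amsthm,amssymb,enumerate,algorithm}
\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{prob}{Problem}
\newtheorem{rmk}{Remark}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\newcommand{\Rset}{\mathbb{R}}
\newcommand{\Eset}{\mathbb{E}}
\newcommand{\Wset}{\mathbb{W}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\mbf}[1]{\mathbf{#1}}
\newcommand{\subss}[2]{{#1}_{[#2]}}
\newcommand{\tx}{{\tilde x}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\esc}{\operatorname{esc}}

\begin{document}

\title{Limits of plug-and-play distributed state estimation\\ with parent-to-child communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
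This paper studies the worst-case cost of letting local state estimators send information from parent to child subsystems only. We consider linear plants with bounded disturbances in which every subnetwork has a centralized observer keeping the errors in prescribed sets, and the uncertainty due to coupling is at most $\kappa$ times the disturbance set. For $\kappa<2$, a plug-and-play estimator with one communication round per sample keeps the errors within a constant multiple of the prescribed sets. As the number of rounds grows, the best possible multiple tends to $\max\{1,1/(2-\kappa)\}$, and one round comes within a factor $1.62$ of this value. For $\kappa\geq2$, no fixed number of rounds gives a bound that is uniform over these plants. This holds for nonlinear and centrally designed estimators, and for subsystems with at most three parents and four states. If each subsystem has at most $d$ parents and $d$ children, then, for fixed $\kappa\geq 2$, the number of rounds per sample that is necessary and sufficient for a uniform bound is $\Theta(d^{\lceil\kappa\rceil-2})$.
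\end{abstract}

\section{Introduction}
A Distributed State Estimator (DSE) for an interconnected plant assigns to each subsystem a Local State Estimator (LSE) in charge of its state. An economical choice is to let messages follow the physical coupling, so that each LSE listens to its parents only \cite{RFSF,RRF,FC}. For plants with bounded disturbances, Riverso, Farina, Scattolini and Ferrari-Trecate \cite{RFSF} showed that this pattern allows Plug-and-Play (PnP) design. Each LSE is computed from parent data, the errors stay in prescribed sets, and any subsystem may be unplugged. The price is a small-gain condition on the coupling. The PnP Kalman filter of \cite{FC} relies on a condition of the same kind.

These conditions are only sufficient, and here we ask how far they can be relaxed. The benchmark is suggested by unplugging: \emph{every subnetwork} should have a centralized observer that meets the error constraints. One may hope that, under this requirement, better LSEs and a few more communication rounds can cope with any coupling. We measure coupling by the factor $\kappa$ by which the disturbance set of a subsystem must be scaled to cover the effect of its parents' errors, and we prove the following worst-case statements.
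\begin{enumerate}[(i)]
\item The test of \cite{RFSF} can fail, whatever the gains, as soon as $\kappa>1$. With the same links, one round per sample and LSEs of higher order, PnP design is possible for all $\kappa<2$, if the error sets are enlarged by a factor depending on $\kappa$ only.
\item The threshold $2$ cannot be raised by any fixed number of rounds per sample, even with nonlinear LSEs that know the whole model and send messages of unlimited size. Below the threshold, we find the exact limit of the best enlargement factor as the number of rounds grows.
\item If every subsystem has at most $d$ parents and $d$ children, any fixed $\kappa\geq2$ can be handled, and the required number of rounds per sample is of order $d^{\lceil\kappa\rceil-2}$. For fixed $d\geq6$, it grows exponentially with $\kappa$.
\end{enumerate}

The closest results of which we are aware concern other information patterns. For linear-quadratic control on undirected graphs of subexponential growth, the loss with respect to the centralized optimum decays exponentially with the communication radius \cite{Shin,ZM}. Limits caused by partial knowledge of the model are studied in \cite{LD} for control design and in \cite{PL} for stability certificates. In \cite{KJ}, the instability that can be tracked with one round per sample is analyzed for a class of linear estimators in which every node reconstructs the whole state. These works do not address the loss caused by the direction of the links in the setting of \cite{RFSF}.

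Several of our tools are known. Our LSEs work on overlapping subnetworks, as in \cite{SSS}. Restricting a banded operator to a window and bounding the resulting defect is a standard localization device \cite{LS,MS}, and closing a small-gain loop around a truncation residual is the idea of \cite{MWA}. The lower bounds use the indistinguishability argument of set-membership estimation \cite{MV}, relative measurements \cite{BH} and de Bruijn graphs \cite{dB}. The new ingredient is a family of graphs in which every subnetwork can be estimated along short undirected paths, while the directed paths carrying the same information are long. A counting argument shows that these graphs are essentially extremal.

Section \ref{sec:dse} sets up the problem. Section \ref{sec:main} states the main results and describes the LSEs, whose PnP properties are the subject of Section \ref{sec:pnp}. The plants behind the lower bounds are built in Section \ref{sec:ex}. Section \ref{sec:concl} concludes, and the Appendix contains the proofs.

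\textbf{Notation.} We write $a:b=\{a,\ldots,b\}$ and use $\oplus$ for Minkowski addition, an empty sum being $\{0\}$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum and $^\flat$ marks the pseudo-inverse. A square matrix is Schur if its spectral radius is less than one.

\section{Distributed state estimators}
\label{sec:dse}
A plant consists of finitely many discrete-time subsystems
\begin{equation}
\label{eq:sub}
\subss{x}{i}^+=A_{ii}\subss xi+\sum_{j\in\NN_i}A_{ij}\subss xj+D_i\subss wi,\qquad \subss yi=C_i\subss xi,\qquad \subss wi\in\Wset_i,
\end{equation}
$i\in\MM=1:M$, together with error sets $\Eset_i$. The sets $\Wset_i$ and $\Eset_i$ are polytopes symmetric about the origin, and $\Eset_i$ has nonempty interior. Known inputs are omitted for brevity. The parents of $i$ form the set $\NN_i=\{j\neq i:A_{ij}\neq0\}$, and $i$ is a child of each of them. The coupling graph has an edge from each parent to its child. We let $\dist(j,i)$ be the length of a shortest directed path from $j$ to $i$, and
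\[
\BB_s(i)=\{j\in\MM:\dist(j,i)\leq s\}.
\]
In particular, $\BB_1(i)=\{i\}\cup\NN_i$.

\begin{defn}
Let $r\geq1$ be an integer. An $r$-hop DSE is any family of maps that give the estimates $\subss\tx i(t)$, $i\in\MM$, $t\geq0$, as functions of the samples
\begin{equation}
\label{eq:cone}
\{\subss yj(\tau):\ 0\leq\tau<t,\ \dist(j,i)\leq r(t-\tau)\}.
\end{equation}
Let $\subss ei=\subss xi-\subss\tx i$. The DSE has accuracy $\lambda$ if, for $\mbf x(0)=0$ and all admissible disturbances,
\[
\subss ei(t)\in\lambda\Eset_i,\qquad\forall i\in\MM,\ \forall t\geq0.
\]
It is nominally convergent if $\mbf e(t)\to0$ for every $\mbf x(0)$ when $\mbf w=0$.
\end{defn}
The samples \eqref{eq:cone} are exactly those that can reach $i$ if, in each sampling period, parents send messages to their children $r$ times. The maps may be nonlinear, may have unlimited memory and may depend on the whole model.

The LSEs of \cite{RFSF} form a $1$-hop DSE. Their error dynamics have blocks $\bar A_{ij}=A_{ij}+L_{ij}C_j$, $j\in\BB_1(i)$, where $L_{ij}=0$ if $\subss yj$ is not transmitted. Writing $\Eset_i=\{e:\|\HH_ie\|_\infty\leq1\}$, the design in \cite{RFSF} requires that every $\bar A_{ii}$ be Schur and that
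\begin{equation}
\label{eq:beta}
\beta_i=\sum_{j\in\NN_i}\sum_{k=0}^\infty\|\HH_i\bar A_{ii}^k\bar A_{ij}\HH_j^\flat\|_\infty<1,\qquad\forall i\in\MM.
\end{equation}
Together with a similar inequality involving $\Wset_i$, this yields nominal convergence and accuracy $1$.

For $S\subseteq\MM$, the subnetwork $S$ is what remains after unplugging all other subsystems. Its matrices $\mbf A_S$, $\mbf C_S$, $\mbf D_S$ collect the blocks with indices in $S$, and we set $\Wset_S=\prod_{i\in S}\Wset_i$ and $\Eset_S=\prod_{i\in S}\Eset_i$.
\begin{assum}
\label{as:cen}
For every nonempty $S\subseteq\MM$ there is a gain $\mbf L_S$ such that
\begin{equation}
\label{eq:cen}
\mbf F_S=\mbf A_S+\mbf L_S\mbf C_S\text{ is Schur}\quad\text{and}\quad\bigoplus_{k=0}^{t}\mbf F_S^k\mbf D_S\Wset_S\subseteq\Eset_S,\quad\forall t\geq0.
\end{equation}
\end{assum}
\begin{assum}
\label{as:coup}
For a given $\kappa>0$ and all $i\in\MM$,
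\begin{equation}
\label{eq:coup}
\bigoplus_{j\in\NN_i}A_{ij}\Eset_j\subseteq\kappa D_i\Wset_i.
\end{equation}
\end{assum}
Assumption \ref{as:cen} says that each subnetwork has a convergent centralized Luenberger observer with accuracy $1$. Every plant accepted by the algorithm of \cite{RFSF} satisfies it, because the tests in that paper survive unplugging. Assumption \ref{as:coup} compares the coupling with the disturbances that these observers tolerate.

\begin{rmk}
The number $1/\kappa$ can be read as a robustness margin. Suppose that Assumption \ref{as:cen} holds with $\rho\Eset_S$ in place of $\Eset_S$, for some $\rho<1$. For large $\kappa$ it still holds after $\kappa^{-1}\bigoplus_{j\in\NN_i}A_{ij}\Eset_j$ is added to each $D_i\Wset_i$, and the modified plant satisfies \eqref{eq:coup}. \hfill$\square$
\end{rmk}

Let $\CC(\kappa,d)$ be the class of plants that satisfy both assumptions and in which each subsystem has at most $d$ parents and at most $d$ children. The value $d=\infty$ means that degrees are unrestricted.
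\begin{prob}
Let $\Lambda_r(\kappa,d)\in[0,\infty]$ be the infimum of the numbers $\lambda$ such that every plant in $\CC(\kappa,d)$ has an $r$-hop DSE with accuracy $\lambda$. Determine when $\Lambda_r(\kappa,d)$ is finite, how large it is, and the least number of rounds $r^*(\kappa,d)$ that makes it finite. \hfill$\square$
\end{prob}

\section{Limits to the decentralization of LSEs}
\label{sec:main}
We first treat unrestricted degrees. For $0<\kappa<2$, define
\[
\lambda_1(\kappa)=\frac{2}{1-2\kappa+\sqrt{1+4\kappa}},\qquad\lambda_\infty(\kappa)=\max\Big\{1,\frac1{2-\kappa}\Big\}.
\]
\begin{prop}
\label{prop:free}
The following statements hold.
\begin{enumerate}[(I)]
\item If $\kappa<2$, every plant in $\CC(\kappa,\infty)$ has a linear, nominally convergent $1$-hop DSE with accuracy $\lambda_1(\kappa)\leq\frac{1+\sqrt5}{2}\lambda_\infty(\kappa)$. The $i$-th LSE is designed from $\kappa$ and the model of the subnetwork $\{i\}\cup\NN_i$.
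\item For every $r\geq1$,
\[
\Lambda_r(\kappa,\infty)\geq\lambda_\infty(\kappa)\quad\text{if }\kappa<2,\qquad\qquad\Lambda_r(\kappa,\infty)=\infty\quad\text{if }\kappa\geq2.
\]
This remains true if all sets are boxes and each subsystem has at most three parents and four states.
\item If $\kappa<2$, then $\lim_{r\to\infty}\Lambda_r(\kappa,\infty)=\lambda_\infty(\kappa)$.
\end{enumerate}
\end{prop}
\begin{proof}
See Appendix \ref{app:free}.
\end{proof}
There are thus two critical values. Up to $\kappa=1$, the prescribed sets can be approached as closely as desired by increasing $r$. Between $1$ and $2$, a bounded loss is unavoidable. From $2$ on, the loss is unbounded. In particular, the range of couplings that can be handled is the same for one round as for any other fixed number of rounds.

The plants used for (II) have subsystems with many children. When both degrees are bounded, additional rounds do extend the range, but slowly.
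\begin{prop}
\label{prop:deg}
Let $d\geq1$ be finite.
\begin{enumerate}[(I)]
\item If $\kappa\geq2$, every plant in $\CC(\kappa,d)$ has a linear, nominally convergent $r$-hop DSE with
\[
r=(2d)^{\lceil\kappa\rceil-2}+3.
\]
Its accuracy is $\lceil\kappa\rceil/(\lceil\kappa\rceil-\kappa)$ if $\kappa$ is not an integer, and $(\kappa+1)\big((2d)^{\kappa-1}+3\big)$ if it is.
\item Let $\kappa>2$, $d\geq6$, $N=\lfloor d/3\rfloor^{\lceil\kappa\rceil-2}$ and
\begin{equation}
\label{eq:par}
h=\lceil\kappa\rceil-1,\qquad\mu=\Big(\frac\kappa h\Big)^{1/4},\qquad\theta=1-\frac1\mu,\qquad q=\Big\lceil\frac{\log(2/\theta)}{\log\mu}\Big\rceil.
\end{equation}
If $r\leq N/q$, then $\CC(\kappa,d)$ contains plants with arbitrarily large $M$ on which the accuracy $\lambda$ of any $r$-hop DSE satisfies
\[
\lambda\geq\frac\theta{12}\,2^{M/(2N)}.
\]
\end{enumerate}
Hence, for each fixed $\kappa\geq2$, one has $r^*(\kappa,d)=\Theta(d^{\lceil\kappa\rceil-2})$ as $d\to\infty$.
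\end{prop}
\begin{proof}
See Appendix \ref{app:deg}.
\end{proof}
\begin{rmk}
For integer $\kappa$, both $\log\mu$ and $\theta$ are of order $1/\kappa$, so that $q=O(\kappa\log\kappa)$. Therefore, for fixed $d\geq6$ and $r\to\infty$, the supremum of the values of $\kappa$ with $\Lambda_r(\kappa,d)<\infty$ lies between
\[
(1-o(1))\frac{\log r}{\log(2d)}\qquad\text{and}\qquad(1+o(1))\frac{\log r}{\log\lfloor d/3\rfloor}.
\]
As an illustration, $\kappa=10$ gives $q=165$, and so $r^*(10,30)>6\cdot10^5$. \hfill$\square$
\end{rmk}

\subsection{Window-based synthesis of LSEs}
\label{sec:synth}
All upper bounds come from one construction. A \emph{window} for $i$ is a set $S\ni i$ with weights $\phi_j\in(0,1]$, $j\in S$, such that $\phi_i=1$. We put $\phi_j=0$ for $j\notin S$ and
\[
\omega_j=\max_{k\in\NN_j}|\phi_j-\phi_k|,\qquad j\in S,
\]
with $\omega_j=0$ if $\NN_j$ is empty. Given a gain satisfying \eqref{eq:cen} and an input signal $\bar{\mbf x}$, which stands in for $\mbf x$, the \emph{filter} of the window is
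\begin{equation}
\label{eq:filter}
\hat\zeta^+=\mbf A_S\hat\zeta+g-\mbf L_S\big((\phi_j\subss yj)_{j\in S}-\mbf C_S\hat\zeta\big),\qquad
\subss gj=\sum_{k\in\NN_j}(\phi_j-\phi_k)A_{jk}\subss{\bar x}k,
\end{equation}
with $\hat\zeta(0)=0$. This is the centralized observer of the subnetwork $S$, applied to the weighted states $\phi_j\subss xj$. Its output is the block $\subss{\hat\zeta}i$. We obtain a DSE by giving each subsystem a window, letting $\subss\tx i$ be the output of the $i$-th filter, and feeding all filters with $\bar{\mbf x}=\tilde{\mbf x}$.
\begin{prop}
\label{prop:test}
Let Assumption \ref{as:coup} hold. Suppose that the window of each subsystem has a gain satisfying \eqref{eq:cen} and that, for a common $\lambda>0$,
\begin{equation}
\label{eq:test}
\phi_j+\kappa\lambda\,\omega_j\leq\lambda,\qquad\forall j\in S.
\end{equation}
Then the DSE has accuracy $\lambda$ and is nominally convergent. It is an $r$-hop DSE if the window of each $i$ is contained in $\BB_{r-1}(i)$.
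\end{prop}
\begin{proof}
See Appendix \ref{app:test}.
\end{proof}

Two choices of windows are of particular interest. For $\kappa<2$, the \emph{parent window} is
\begin{equation}
\label{eq:pw}
S=\BB_1(i),\qquad\phi_j=\varphi=\frac{1+\kappa\lambda_1(\kappa)}{1+2\kappa\lambda_1(\kappa)},\quad j\in\NN_i.
\end{equation}
For larger $\kappa$ the weights must vary slowly along all edges, whatever their direction. Let $\partial S$ be the set of elements of $S$ that have a parent outside $S$. The \emph{escape length} $\esc_S(j)$ is one plus the length of a shortest path in $S$ from $j$ to $\partial S$, with directions ignored. It is infinite if there is no such path. For an integer $m\geq2$, the \emph{$m$-window} of $i$ is
\begin{equation}
\label{eq:mw}
S=\BB_s(i),\qquad\phi_j=\min\{1,\esc_S(j)/m\},
\end{equation}
where $s\geq1$ is the least integer with $\esc_{\BB_s(i)}(i)\geq m$.
\begin{lem}
\label{lem:count}
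If each subsystem has at most $d$ parents and $d$ children, the $m$-window exists and has $s\leq R_m-1$, where $R_m=(2d)^{m-2}+2$. Moreover, $\omega_j\leq1/m$ for all $j\in S$.
\end{lem}
\begin{proof}
See Appendix \ref{app:lem}.
\end{proof}

Algorithm \ref{alg} lists the design steps for subsystem $i$. Its last step is a nonconvex feasibility problem of the size of the window, and we make no claim on its computational cost.
\begin{algorithm}[ht]
\caption{}
\label{alg}
\textbf{Input}: $\kappa$ and, if $\kappa\geq2$, an integer $m>\kappa$, both common to all subsystems.\\
\textbf{Output}: the $i$-th LSE of a DSE with accuracy $\lambda_1(\kappa)$ if $\kappa<2$, and $m/(m-\kappa)$ otherwise.
\begin{enumerate}
\item Check \eqref{eq:coup} for $i$, and \textbf{stop} if it fails.
\item Form the window \eqref{eq:pw} if $\kappa<2$, and the window \eqref{eq:mw} otherwise.
\item Find $\mbf L_S$ satisfying \eqref{eq:cen} and return the filter \eqref{eq:filter}. If there is no such gain, \textbf{stop}.
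\end{enumerate}
\end{algorithm}

\section{Plug-and-play operations}
\label{sec:pnp}
With parent windows, the term $g$ in \eqref{eq:filter} contains estimates made by grandparents. One round per sample is nevertheless enough. Let $\subss\pi j=\sum_{k\in\NN_j}A_{jk}\subss\tx k$, so that
\begin{equation}
\label{eq:agg}
\subss gj=\phi_j\subss\pi j-\sum_{k\in\NN_j\cap S}\phi_kA_{jk}\subss\tx k.
\end{equation}
In period $t$, each LSE $j$ sends to its children $\subss yj(t)$, $\subss\tx j(t)$ and, if $t\geq1$, $\subss\pi j(t-1)$. After this round, LSE $i$ knows $g(t-1)$ and can compute the whole of $\hat\zeta(t)$. It also knows $\subss\pi i(t)$, and hence $\subss gi(t)$. This gives $\subss\tx i(t+1)$, since the $i$-th block of \eqref{eq:filter} involves no other block of $g(t)$. Only matrices of the subnetwork $\BB_1(i)$ enter these computations.

As in \cite{RFSF}, changes to the plant are made offline.

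\subsection{Plugging in operation}
Suppose that $\kappa<2$ and that a subsystem $k$ is added. Algorithm \ref{alg} is run by $k$ and by its children, and the request is refused if one of the runs stops. This cannot happen if the enlarged plant belongs to $\CC(\kappa,\infty)$. Every other LSE keeps its window, weights and gain. The new coupling terms reach the grandchildren of $k$ through the signals $\subss\pi j$ and require no action from them. With $m$-windows and degrees at most $d$, Lemma \ref{lem:count} confines the redesign to subsystems $i$ with $\dist(k,i)\leq R_m$.

\subsection{Unplugging operation}
Both assumptions pass to subnetworks, so a subsystem can always be removed from a plant in $\CC(\kappa,d)$. The affected LSEs are the same as for plugging in. Unlike in \cite{RFSF}, where retuning after a removal is optional, they must run Algorithm \ref{alg} again because their windows may change.

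\section{Examples}
\label{sec:ex}
All our examples have the same form. Subsystem $i$ has a scalar unmeasured state $\xi_i$ and a measured vector $z_i$. Collectively,
\begin{equation}
\label{eq:templ}
\xi^+=\mu\xi+\epsilon w^\xi,\qquad z^+=T\xi+w^z,\qquad y=z,
\end{equation}
where $\mu\geq1$, $\epsilon>0$ and each disturbance component ranges over $[-1,1]$. We say that $i$ \emph{owns} the rows of $T$ that drive $z_i$, and we write rows as linear forms in $\xi$. Subsystem $i$ owns one row $a\xi_i-a'\xi_j$, with $0<|a'|\leq1$, for each parent $j$, and possibly one row $a\xi_i$. The error sets are
\[
\Eset_i=\{(\xi_i,z_i):\ |\xi_i|\leq\kappa,\ \|z_i\|_\infty\leq1+\kappa\|T\|_\infty\}.
\]
Let $T_S$ consist of the rows owned by elements of $S$ and the columns indexed by $S$. Note that unplugging $j$ turns the relative measurement $a\xi_i-a'\xi_j$ into the absolute measurement $a\xi_i$.
\begin{lem}
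\label{lem:member}
Suppose that, for every nonempty $S$, the matrix $T_S$ has a left inverse $K_S$ with $\|K_S\|_\infty\leq\eta$. If $\mu^2\eta+\epsilon(1+\mu)\leq\kappa$, the plant \eqref{eq:templ} satisfies Assumptions \ref{as:cen} and \ref{as:coup}.
\end{lem}
\begin{lem}
\label{lem:hidden}
Let $o\in\MM$, let $t_1\geq1$ be an integer, and let $\sigma\in\Rset^M$ with $\|\sigma\|_\infty\leq1$. Suppose that the entries of $T\sigma$ owned by elements of $\BB_{rt_1}(o)$ have modulus at most $\delta\geq0$. Then the accuracy $\lambda$ of any $r$-hop DSE for \eqref{eq:templ} satisfies
\[
\kappa\lambda\geq|\sigma_o|\min\Big\{\frac1\delta,\ \epsilon\sum_{k=0}^{t_1-1}\mu^k\Big\},\qquad\text{where }1/0=\infty.
\]
\end{lem}
Both lemmas are proved in Appendix \ref{app:lem}.

\subsection{Two subsystems}
Let $\kappa>1$, $\mu=1$ and $\epsilon=(\kappa-1)/2$. Subsystem $1$ owns the row $\xi_1-\xi_2$, and subsystem $2$ owns $\xi_2+\xi_1$. Lemma \ref{lem:member} applies with $\eta=1$, so the plant is in $\CC(\kappa,1)$.

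The vector $p=(1,0)$ satisfies $C_1p=C_2p=0$. Hence, for all gains $L_{ij}$,
\[
p=\bar A_{11}p+\bar A_{12}p,\qquad p=\bar A_{22}p-\bar A_{21}p.
\]
If $\bar A_{11}$ is Schur, then $p=\sum_{k\geq0}\bar A_{11}^k\bar A_{12}p$. Since $\HH_2^\flat\HH_2=I$, this gives $\|\HH_1p\|_\infty\leq\beta_1\|\HH_2p\|_\infty$. Likewise, $\|\HH_2p\|_\infty\leq\beta_2\|\HH_1p\|_\infty$ if $\bar A_{22}$ is Schur. Thus $\beta_1\beta_2\geq1$ and the test \eqref{eq:beta} fails, even if the error sets are replaced by any others. Proposition \ref{prop:free}(I) covers this plant for every $\kappa\in(1,2)$.

\subsection{A tree with return edges}
\label{sec:tree}
Fix a depth $N\geq1$ and $\delta\in(0,1)$, and let $\mu=1$. The subsystems are the binary words $v$ of length $|v|\leq N$, including the empty word. The rows owned by $v$ are
\[
\begin{array}{ll}
(1+\delta)\xi_v-\xi_{v0}\ \text{ and }\ (1+\delta)\xi_v-\xi_{v1},&\text{if }|v|<N,\\[2pt]
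(1+\delta)\xi_v,&\text{if }|v|=N,\\[2pt]
(1-\delta)\xi_v-\xi_u\ \text{ in addition},&\text{if }v=u01^k\text{ for some }k\geq0.
\end{array}
\]
In the last line $u$ is the part of $v$ before its last zero, so it is unique. Each subsystem therefore has at most three parents and four states. For $\kappa>\eta=2/(1+\delta)$, we take $\epsilon=(\kappa-\eta)/2$. This plant proves Proposition \ref{prop:free}(II).

\begin{rmk}
The obstacle here is only the direction of the links. The left inverse $K_\MM$ built in Appendix \ref{app:free} recovers $\xi_u$ from the outputs of $u$ or of a single child of $u$. If children could talk to their parents, the estimator $\tilde\xi^+=K_\MM y$, $\tilde z^+=T\tilde\xi$ would run with one round per sample. Its errors are at most $2\epsilon+\eta=\kappa$ in $\xi$ and $1+\kappa\|T\|_\infty$ in $z$, so it would have accuracy $1$. \hfill$\square$
\end{rmk}

\subsection{A chain of blocks with bounded degrees}
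\label{sec:blocks}
Let $\kappa>2$, $d\geq6$, $b=\lfloor d/3\rfloor$, $n=\lceil\kappa\rceil-2$ and $N=b^n$. A \emph{block} is a graph that contains distinguished \emph{spine} vertices $c_1,\ldots,c_N$, where $c_{k+1}$ is a parent of $c_k$ for $k<N$. Its other vertices and edges are as follows.
\begin{itemize}
\item If $n=1$, there are no other vertices, and $c_1,\ldots,c_{k-1}$ are also parents of $c_k$.
\item If $n\geq2$, there are $N$ further vertices, called \emph{hubs}. They are the words $u=u_1\ldots u_n$ over the alphabet $1:b$. The spine vertices are labelled bijectively by the same words, and the label of a hub is the hub itself. Put
\[
\mathsf P(u)=\{u_2\ldots u_nl:\ l\in1:b\},\qquad\mathsf Q(u)=\{lu_2\ldots u_n:\ l\in1:b\}.
\]
The hub $u$ has as parents the hubs in $\mathsf P(u)\setminus\{u\}$, and the hub $1\ldots1$ has the further parent $c_1$. The hubs in $\mathsf P(u)\cup\mathsf Q(u)$ are parents of the spine vertex labelled $u$.
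\end{itemize}
Take $G\geq2$ copies of the block, with spine vertices $c_k^g$, $g\in1:G$, and make $c_1^{g+1}$ a parent of $c_N^g$ for $g<G$. Each vertex $i$ owns the row $\xi_i-\xi_j$ for every parent $j$ in its own copy. In addition, $c_N^g$ owns the row
\begin{equation}
\label{eq:link}
\xi_{c_N^g}-\theta\,\xi_{c_1^{g+1}}\quad\text{if }g<G,\qquad\qquad\xi_{c_N^G}\quad\text{if }g=G.
\end{equation}
The parameters $\mu$ and $\theta$ are those in \eqref{eq:par}, and $\epsilon=\kappa\theta/(1+\mu)$. This plant proves Proposition \ref{prop:deg}(II). A centralized observer crosses a block by adding at most $n+1$ measurements, whereas a message has to travel along the entire spine.

\section{Conclusions}
\label{sec:concl}
For plants whose subnetworks can all be observed centrally within the prescribed sets, parent-to-child estimation with a uniformly bounded loss is possible exactly when $\kappa<2$, and a one-round PnP scheme covers this whole range. With at most $d$ parents and $d$ children per subsystem, stronger coupling can be handled at the cost of $\Theta(d^{\lceil\kappa\rceil-2})$ rounds per sample. The lower bounds are worst-case results, and they rely on plants with one-way couplings.

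We have not determined $\Lambda_r(\kappa,\infty)$ for finite $r$ and $\kappa<2$, beyond the factor $(1+\sqrt5)/2$. The base of the exponential growth of $r^*$ in $\kappa$, which lies between $\lfloor d/3\rfloor$ and $2d$, is also left open.

\section{Appendix}
For a local vector we write $|\subss ei|=\min\{\lambda\geq0:\subss ei\in\lambda\Eset_i\}$, and for a collective one $|\mbf e|=\max_i|\subss ei|$. These are norms.

\subsection{Proof of Proposition \ref{prop:test}}
\label{app:test}
We first study a single filter with an arbitrary input.
\begin{lem}
\label{lem:filter}
Under Assumption \ref{as:coup}, the filter \eqref{eq:filter} of a window for $i$ has the following properties.
\begin{enumerate}[(a)]
\item If $\mbf x(0)=0$ and $|\mbf x(\tau)-\bar{\mbf x}(\tau)|\leq\lambda$ for all $\tau<t$, then
\[
|\subss xi(t)-\subss{\hat\zeta}i(t)|\leq\max_{j\in S}\,(\phi_j+\kappa\lambda\omega_j).
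\]
\item If $\mbf w=0$, then for every $\mbf x(0)$ and $t_0\geq0$ there is a sequence $c(t)\to0$ such that, for $t>t_0$,
\[
|\subss xi(t)-\subss{\hat\zeta}i(t)|\leq c(t)+\kappa\Big(\max_{j\in S}\omega_j\Big)\max_{t_0\leq\tau<t}|\mbf x(\tau)-\bar{\mbf x}(\tau)|.
\]
\end{enumerate}
\end{lem}
\begin{proof}
Let $\zeta=(\phi_j\subss xj)_{j\in S}$. Multiplying \eqref{eq:sub} by $\phi_j$ and recalling that the weights vanish outside $S$, we get
\[
\subss\zeta j^+=\subss{(\mbf A_S\zeta)}j+\sum_{k\in\NN_j}(\phi_j-\phi_k)A_{jk}\subss xk+\phi_jD_j\subss wj,\qquad\phi_j\subss yj=C_j\subss\zeta j.
\]
Hence $\tilde\zeta=\zeta-\hat\zeta$ obeys
\[
\tilde\zeta^+=\mbf F_S\tilde\zeta+f,\qquad\subss fj=\phi_jD_j\subss wj+\sum_{k\in\NN_j}A_{jk}(\phi_j-\phi_k)(\subss xk-\subss{\bar x}k).
\]
Moreover, $\subss{\tilde\zeta}i=\subss xi-\subss{\hat\zeta}i$ because $\phi_i=1$. All the sets involved are convex and symmetric. So, if $|\mbf x-\bar{\mbf x}|\leq\lambda$, inclusion \eqref{eq:coup} places the last sum in $\kappa\lambda\omega_jD_j\Wset_j$.

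In case (a), it follows that $f(\tau)\in\rho\,\mbf D_S\Wset_S$ for $\tau<t$, where $\rho=\max_j(\phi_j+\kappa\lambda\omega_j)$. Since $\tilde\zeta(0)=0$, condition \eqref{eq:cen} gives $\tilde\zeta(t)\in\rho\Eset_S$.

In case (b), $\tilde\zeta(t)$ is the sum of $\mbf F_S^{t-t_0}\tilde\zeta(t_0)$, which tends to zero, and of the response to $f(t_0),\ldots,f(t-1)$. The latter is bounded as in (a), without the terms $\phi_j$.
\end{proof}
Now let $\bar{\mbf x}=\tilde{\mbf x}$. If $\mbf x(0)=0$ then $\mbf e(0)=0$, and (a) together with \eqref{eq:test} gives $|\mbf e(t)|\leq\lambda$ by induction on $t$.

For convergence, \eqref{eq:test} implies $\kappa\omega_j\leq1-\phi_j/\lambda<1$. Let $\gamma<1$ be the largest of the finitely many numbers $\kappa\omega_j$, over all windows. By (b), when $\mbf w=0$ the sequence $E(t)=|\mbf e(t)|$ satisfies, for every $t_0$,
\begin{equation}
\label{eq:contr}
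E(t)\leq c_{t_0}(t)+\gamma\max_{t_0\leq\tau<t}E(\tau)\quad\text{for }t>t_0,\qquad c_{t_0}(t)\to0.
\end{equation}
Taking $t_0=0$ shows that $E$ is bounded by $\max\{E(0),\sup_tc_0(t)/(1-\gamma)\}$. Letting first $t\to\infty$ and then $t_0\to\infty$ gives $\limsup E\leq\gamma\limsup E$. Hence $E(t)\to0$.

Finally, if $S\subseteq\BB_{r-1}(i)$, then $\subss\tx i(t)$ is a function of $\subss yk(t')$ and $\subss\tx k(t')$ with $k\in\BB_r(i)$ and $t'<t$. By induction on $t$ and the triangle inequality for $\dist$, it is a function of the samples \eqref{eq:cone}.\hfill$\square$

\subsection{Proofs of Lemmas \ref{lem:count}, \ref{lem:member} and \ref{lem:hidden}}
\label{app:lem}
\begin{proof}[Proof of Lemma \ref{lem:count}]
Every $j\in\partial\BB_s(i)$ has $\dist(j,i)=s$, since a smaller distance would place all its parents in $\BB_s(i)$. The sets $\partial\BB_s(i)$, $s\geq1$, are therefore pairwise disjoint and do not contain $i$.

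If $\esc_{\BB_s(i)}(i)<m$, then $\partial\BB_s(i)$ contains a vertex within undirected distance $m-2$ of $i$. Each vertex has at most $2d$ neighbours, so the number of vertices other than $i$ within that distance is at most
\[
\sum_{l=1}^{m-2}2d(2d-1)^{l-1}\leq(2d)^{m-2}.
\]
Thus at most $(2d)^{m-2}$ values of $s$ fail, and some $s\leq(2d)^{m-2}+1$ succeeds. For this $s$ we have $\phi_i=1$.

Let $j\in S$ and $k\in\NN_j$. If $k\in S$, the escape lengths of $j$ and $k$ are both infinite or differ by at most one. If $k\notin S$, then $\esc_S(j)=1$, so that $\phi_j=1/m$ and $\phi_k=0$. In both cases $|\phi_j-\phi_k|\leq1/m$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:member}]
The coupling acts on $z_i$ only, and each component of $z_i$ receives at most one term $a'\xi_j$ with $|a'|\leq1$. Since $|\xi_j|\leq\kappa$ on $\Eset_j$, inclusion \eqref{eq:coup} holds.

Order the states of the subnetwork $S$ as $(\xi,z)$ and take
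\[
\mbf L_S=-\begin{bmatrix}\mu^2K_S\\ \mu T_SK_S\end{bmatrix},\qquad\text{so that}\qquad
\mbf F_S=\begin{bmatrix}\mu I\\T_S\end{bmatrix}\begin{bmatrix}I&-\mu K_S\end{bmatrix}.
\]
From $K_ST_S=I$ we get $\mbf F_S^2=0$. Every element of the sum in \eqref{eq:cen} therefore has the form
\[
(\epsilon w^\xi+\mu\chi,\ w^z+T_S\chi),\qquad\chi=\epsilon\bar w^\xi-\mu K_S\bar w^z,
\]
for admissible disturbances $w$ and $\bar w$. Here $\|\chi\|_\infty\leq\epsilon+\mu\eta\leq\kappa$. The first component is bounded by $\epsilon+\mu(\epsilon+\mu\eta)\leq\kappa$, and the second by $1+\kappa\|T\|_\infty$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:hidden}]
Let $\nu$ be the minimum in the statement, and let $c=\nu/(\epsilon\sum_{k<t_1}\mu^k)\leq1$. Starting from the zero state, apply $w^\xi(t)=c\sigma$. Then $\xi(t)=\nu_t\sigma$, with $0\leq\nu_t\leq\nu$ for $t\leq t_1$ and $\nu_{t_1}=\nu$.

For $t<t_1$, let $w^z(t)$ equal $-T\xi(t)$ in the rows owned by elements of $\BB_{rt_1}(o)$, and zero elsewhere. This is admissible because $\nu\delta\leq1$. All the samples \eqref{eq:cone} available to $o$ at time $t_1$ are then zero.

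The same is true when the signs of all disturbances are reversed. The estimate of $\xi_o(t_1)$ is therefore the same in the two experiments, while the true values are $\pm\nu\sigma_o$. In one of them the error is at least $\nu|\sigma_o|$, and accuracy $\lambda$ requires it to be at most $\kappa\lambda$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:free}}
\label{app:free}
\subsubsection{Proof of (I)}
Let $\lambda=\lambda_1(\kappa)$ and $\alpha=\kappa\lambda$. The number $\lambda$ is the positive root of $\kappa(2-\kappa)\lambda^2+(1-2\kappa)\lambda-1=0$, which can be rewritten as $\lambda=(1+\alpha)^2/(1+2\alpha)$.

In the window \eqref{eq:pw} the weights take the values $1$, $\varphi$ and $0$, with $\varphi=(1+\alpha)/(1+2\alpha)>1/2$. Hence $\omega_i\leq1-\varphi$, and $\omega_j\leq\varphi$ for $j\in\NN_i$. Since
\[
1+\alpha(1-\varphi)=\varphi+\alpha\varphi=\frac{(1+\alpha)^2}{1+2\alpha}=\lambda,
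\]
condition \eqref{eq:test} holds. Proposition \ref{prop:test} gives accuracy and convergence. The implementation based on \eqref{eq:agg} shows that the DSE is $1$-hop and that the $i$-th LSE needs the model of $\BB_1(i)$ only.

To compare $\lambda_1$ with $\lambda_\infty$, put $s=\sqrt{1+4\kappa}\in(1,3)$. Then $\lambda_1=4/((3-s)(1+s))$, which increases with $s$ and equals $(1+\sqrt5)/2$ at $\kappa=1$. This settles the case $\kappa\leq1$. For $\kappa\geq1$, we have $2-\kappa=(9-s^2)/4$. Thus $\lambda_1/\lambda_\infty=(3+s)/(1+s)$, which is largest at $\kappa=1$.

\subsubsection{Proof of (II)}
The scalar plant $x^+=w$, $y=x$, with $\Wset=\Eset=[-1,1]$, belongs to every class. No DSE for it has accuracy below $1$, because $\tx(1)$ does not depend on $w(0)$. This proves the claim for $\kappa\leq1$.

Let $\kappa>1$. Choose $\delta\in(0,1)$ with $\delta>2/\kappa-1$, so that $\eta=2/(1+\delta)<\kappa$, and consider the plant of Section \ref{sec:tree}. To build $K_S$, we express each $\xi_u$, $u\in S$, as a combination of rows of $T_S$.
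\begin{itemize}
\item If $|u|=N$ or $u0\notin S$, then $(1+\delta)\xi_u$ is a row of $T_S$, and we divide it by $1+\delta$.
\item Otherwise, let $v$ be the longest word of the form $u01^k$ in $S$. Either $|v|=N$ or $v1\notin S$, so $(1+\delta)\xi_v$ is a row of $T_S$. So is $(1-\delta)\xi_v-\xi_u$, and
\[
\xi_u=\frac{1-\delta}{1+\delta}\big[(1+\delta)\xi_v\big]-\big[(1-\delta)\xi_v-\xi_u\big].
\]
\end{itemize}
In both cases the moduli of the coefficients add up to at most $\eta$. Since $\eta+2\epsilon=\kappa$, Lemma \ref{lem:member} shows that the plant is in $\CC(\kappa,\infty)$ for every $N$.

Given $r$, choose $t_1\geq1/(\epsilon\delta)$ and $N>rt_1$. Let $o$ be the empty word and $\sigma$ the vector of ones. A parent is at most one letter longer than its child, so $\BB_{rt_1}(o)$ contains no word of length $N$. All entries of $T\sigma$ owned by shorter words equal $\pm\delta$. Lemma \ref{lem:hidden} gives
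\[
\Lambda_r(\kappa,\infty)\geq\frac1{\kappa\delta}.
\]
If $\kappa<2$, letting $\delta\downarrow2/\kappa-1$ yields the bound $1/(2-\kappa)$. If $\kappa\geq2$, letting $\delta\downarrow0$ yields $\Lambda_r(\kappa,\infty)=\infty$.

\subsubsection{Proof of (III)}
Fix $\lambda>\lambda_\infty(\kappa)$ and let $\alpha=\kappa\lambda$. Then $\lambda>1$ and $\lambda>(1+\alpha)/2$. Choose an integer $R\geq1$ with $1+\alpha/(2R)\leq\lambda$, and use the windows
\[
S=\BB_R(i),\qquad\phi_j=1-\frac{\dist(j,i)}{2R}.
\]
For $j=i$ we have $\omega_i\leq1/(2R)$, and \eqref{eq:test} follows from the choice of $R$.

Let $s=\dist(j,i)\in1:R$. If $s<R$, the parents of $j$ are at distances between $0$ and $s+1$ from $i$, so $\omega_j\leq s/(2R)$. If $s=R$, then $\phi_j=1/2$ and the same bound holds. Therefore
\[
\phi_j+\alpha\omega_j\leq1+(\alpha-1)\frac s{2R}\leq\max\Big\{1,\frac{1+\alpha}2\Big\}<\lambda.
\]
By Proposition \ref{prop:test}, $\Lambda_r(\kappa,\infty)\leq\lambda$ for all $r\geq R+1$. Together with (II), this proves the claim.\hfill$\square$

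\subsection{Proof of Proposition \ref{prop:deg}}
\label{app:deg}
\subsubsection{Proof of (I)}
Let $m>\kappa$ be an integer. By Lemma \ref{lem:count}, the $m$-windows satisfy \eqref{eq:test} with $\lambda=m/(m-\kappa)$, and Proposition \ref{prop:test} gives a convergent $R_m$-hop DSE with this accuracy. If $\kappa$ is not an integer, the choice $m=\lceil\kappa\rceil$ proves the claim.

If $\kappa$ is an integer, the $\kappa$-windows do not contract the error, and the $(\kappa+1)$-windows need too many rounds. We combine the two. Let $P=R_{\kappa+1}$ and $r=R_\kappa+1$. Each subsystem runs $P+1$ filters, whose outputs form collective signals $\bar{\mbf x}^0,\ldots,\bar{\mbf x}^P$:
\begin{itemize}
\item filter $0$ uses the $(\kappa+1)$-window and the input $\bar{\mbf x}^P$;
\item filter $l\in1:P$ uses the $\kappa$-window and the input $\bar{\mbf x}^{l-1}$.
\end{itemize}
The estimate is $\tilde{\mbf x}=\bar{\mbf x}^P$.

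\emph{Accuracy.} The numbers $\rho_l=1+\kappa(P+1)+l$ satisfy
\begin{equation}
\label{eq:rho}
\rho_0=1+\frac\kappa{\kappa+1}\rho_P,\qquad\rho_l=1+\rho_{l-1},\quad l\in1:P.
\end{equation}
If $\mbf x(0)=0$, Lemma \ref{lem:filter}(a) and induction on $t$ give $|\mbf x(t)-\bar{\mbf x}^l(t)|\leq\rho_l$ for all $l$ and $t$. The accuracy is thus $\rho_P=(\kappa+1)(P+1)$, as stated.

\emph{Convergence.} Let $\mbf w=0$. By Lemma \ref{lem:filter}(b) and \eqref{eq:rho}, the sequence $E(t)=\max_l|\mbf x(t)-\bar{\mbf x}^l(t)|/\rho_l$ satisfies \eqref{eq:contr} with $\gamma=1-1/\rho_P$. Hence it tends to zero.

\emph{Number of rounds.} We show by induction on $t$ that $\subss{\bar x}i^l(t)$ depends only on samples $\subss yj(\tau)$ with $\tau<t$ and
\begin{equation}
\label{eq:lag}
\dist(j,i)\leq r(t-\tau)+P-l.
\end{equation}
At $t=0$ all outputs are zero. For $l\geq1$, the filter reads $\subss yk(t')$ and $\subss{\bar x}k^{l-1}(t')$ with $t'\leq t-1$ and $\dist(k,i)\leq R_\kappa=r-1$. The former satisfy \eqref{eq:lag}. The latter depend on samples with
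\[
\dist(j,i)\leq(r-1)+r(t-1-\tau)+P-(l-1)=r(t-\tau)+P-l.
\]
For $l=0$, the filter reads $\subss yk(t')$ and $\subss{\bar x}k^P(t')$ with $t'\leq t-1$ and $\dist(k,i)\leq P$. This involves only samples with $\dist(j,i)\leq P+r(t-1-\tau)$, which completes the induction.

For $l=P$, condition \eqref{eq:lag} is \eqref{eq:cone}. The DSE is therefore $r$-hop, with $r=(2d)^{\kappa-2}+3$.

\subsubsection{Proof of (II)}
Consider the plant of Section \ref{sec:blocks}. It has $M\leq2GN$ subsystems, and $h=n+1$.

\emph{Degrees.} If $n=1$, each vertex has at most $b$ parents and $b$ children, including the links between copies. If $n\geq2$, a spine vertex has at most $2b+1$ parents and two children, and a hub has at most $b+1$ parents. A hub lies in $b$ of the sets $\mathsf P(u)$ and in $b$ of the sets $\mathsf Q(u)$, so its children are at most $b$ hubs and $2b$ spine vertices. All degrees are thus at most $3b\leq d$.

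\emph{Short paths in every subset.} We claim that, for every subset $S$ of a single block and every $j\in S$, there is a path in $S$ with at most $n$ edges, directions ignored, from $j$ to an \emph{exit}. By an exit we mean a vertex of $S$ that is $c_N$ or has a parent in the block outside $S$. If $S$ contains spine vertices, the one with the largest index is an exit, and we call it $c$.

If $n=1$, all other elements of $S$ are parents of $c$, and the claim follows.

Let $n\geq2$ and let $u$ be the label of $j$. Deleting the first letter of a label and appending a new letter leads from a vertex to a hub that is one of its parents or the vertex itself. In this way every hub can be reached from $j$ in $n$ moves. There are three cases.
\begin{enumerate}
\item Some hub is not in $S$. On a walk of $n$ moves from $j$ to that hub, the last vertex before the walk first leaves $S$ is an exit.
\item All hubs are in $S$, and $c_1\notin S$. Then the hub $1\ldots1$ is an exit, and it is reached in $n$ moves.
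\item All hubs are in $S$, and $c_1\in S$. Let $v$ be the label of $c$. Appending $v_2,\ldots,v_n$ leads from $j$, in $n-1\geq1$ moves, to the hub $u_nv_2\ldots v_n$. This hub lies in $\mathsf Q(v)$, so it is a parent of $c$, and one more edge reaches $c$.
\end{enumerate}
This proves the claim.

\emph{Membership in the class.} Let $S\subseteq\MM$, let $j\in S$ lie in copy $g$, and apply the claim to the part of $S$ in that copy. Each edge of the path corresponds to a row of $T_S$ equal to the difference of the states at its ends. Hence $\xi_j-\xi_k$ is a signed sum of at most $n$ rows, where $k$ is an exit.

If $k$ has a parent in its copy outside $S$, then $\xi_k$ is itself a row of $T_S$. Otherwise $k=c_N^g$, and by \eqref{eq:link} $\xi_k$ is a row of $T_S$ plus $\theta\xi_{c_1^{g+1}}$. The last term is present only if $g<G$ and $c_1^{g+1}\in S$.

By backward induction on $g$, $\xi_j$ is a combination of rows of $T_S$ whose coefficients have moduli adding up to at most
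\[
\eta=h(1+\theta+\theta^2+\cdots)=\frac h{1-\theta}=h\mu.
\]
Since $\mu^2\eta+\epsilon(1+\mu)=\kappa/\mu+\kappa\theta=\kappa$, Lemma \ref{lem:member} shows that the plant is in $\CC(\kappa,d)$.

\emph{Lower bound.} Let $o=c_1^1$, and let $\sigma_j=\theta^{G-g}$ for $j$ in copy $g$. Then $\|\sigma\|_\infty=1$, and the only nonzero entry of $T\sigma$ is owned by $c_N^G$.

Inside a block, the children of $c_{k+1}$, $k\geq1$, are $c_k$ and possibly spine vertices of larger index. A directed path from $c_N$ to $c_1$ thus has at least $N-1$ edges. The only edge leaving copy $g+1$ goes from $c_1^{g+1}$ to $c_N^g$. It follows that $\dist(c_N^G,o)\geq GN-1$.

Take $t_1=(G-1)q$. Since $rq\leq N$ and $N\geq2$, we have $rt_1\leq(G-1)N<GN-1$. Lemma \ref{lem:hidden} therefore applies with $\delta=0$. Using $\theta\mu^q\geq2$, it gives
\[
\kappa\lambda\geq\theta^{G-1}\epsilon\,\mu^{(G-1)q-1}\geq\frac\epsilon\mu\,2^{G-1}.
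\]
As $\mu<2$, we conclude that
\[
\lambda\geq\frac{\theta\,2^{G-1}}{\mu(1+\mu)}\geq\frac\theta{12}\,2^G\geq\frac\theta{12}\,2^{M/(2N)}.
\]

Since $G$ is arbitrary, $r^*(\kappa,d)>N/q$ for $\kappa>2$ and $d\geq6$. Together with (I), and with the trivial bound $r^*\geq1$ when $\kappa=2$, this proves the last assertion of the proposition.\hfill$\square$

\end{document}
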